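\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathsf{C}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Myopic Adversaries in Networks with Randomized Relays:\\ Achievability of the Cut-Set Bound Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A myopic adversary eavesdrops on $z_{ro}$ links of a network, overwrites $z_{wo}$ links, and does both on $z_{rw}$ links, all of his own choosing. Write $\C$ for the min-cut and $z_w=z_{wo}+z_{rw}$. Li, Bitar, Jaggi and Zhang gave the capacity as the cut-set bound $\C-z_w$ when $\C>z_{ro}+2z_w$, and as $(\C-2z_w)^+$ otherwise. We study acyclic networks with unit-capacity links in which the topology is known, the relays may use arbitrary operations and private randomness, and the adversary reacts causally to the packets he observes. In this model we prove that, for every fixed $z_w\ge2$, no algorithm decides from the network and $z_{ro}$ whether the capacity equals $\C-z_w$. Thus the second formula fails in this model, and no computable condition on the topology can replace the threshold. We construct networks in which a shortage of eavesdropping power forces the adversary to spend one of his writes on a designated set of links. Correcting that error at full rate is then possible exactly when a given polymatroid is almost entropic, which is undecidable by a theorem of Yashfe.
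\end{abstract}

\section{Introduction}

The standard model of network error correction has one source, links of unit capacity, and an adversary who may corrupt any $z_w$ of them. Its classical answers depend on the network only through the min-cut $\C$. An omniscient adversary reduces the rate to $\C-2z_w$ \cite{YC}. One who sees little enough reduces it only to the cut-set bound $\C-z_w$, provided a vanishing error probability is allowed \cite{Jaggi,Yao}.

Li, Bitar, Jaggi and Zhang \cite{LBJZ} asked where one behavior gives way to the other. Their \emph{myopic} adversary controls
\begin{itemize}
\item $z_{ro}$ \emph{read-only} links, which he observes;
\item $z_{wo}$ \emph{write-only} links, which he overwrites without observing them;
\item $z_{rw}$ \emph{read-write} links, which he observes and overwrites.
\end{itemize}
With $z_w=z_{wo}+z_{rw}$, their Theorem~1 gives the capacity of a network as
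\begin{equation}\label{eq:old}
\C-z_w\ \text{ if }\ \C>z_{ro}+2z_w,\qquad (\C-2z_w)^+\ \text{ otherwise.}
\end{equation}
The first case is achieved with random linear coding at the relays. The converse for the second case is taken from \cite{Zhang}, where the network consists of parallel links. It is described in \cite{LBJZ} as independent of the coding scheme and of whether the nodes know the topology. In a general network, however, links may cross a cut backwards, and relays can use them to distribute keys. One might therefore expect the right threshold to be some finer connectivity parameter.

We show that no computable parameter works. Suppose that the topology is known, that the relays may use arbitrary operations and private coins, and that the adversary is causal. Then, for each fixed $z_w\ge2$, it is undecidable whether a given network achieves $\C-z_w$ for a given $z_{ro}$. The networks have one source, one sink and unit-capacity links, and every link is open to attack. Among them are networks of capacity $\C-z_w$ in which the adversary can read an entire min-cut.

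Private coins at the relays are essential to our construction. We make no claim about deterministic or linear relays, about $z_w=1$, or about approximating the capacity. We do not dispute the achievability result of \cite{LBJZ}, or \eqref{eq:old} as a worst case over topologies with min-cut $\C$.

Network error correction is already known to be difficult once the uniform model is abandoned, through unequal capacities \cite{Kim}, adversarial nodes \cite{KTT}, or a prescribed set of vulnerable links \cite{HHLK,BKR,Hojny}. The closest result is due to Huang, Ho, Langberg and Kliewer \cite{HHLK}. They show that the problem with some links declared safe is as hard as multiple-unicast network coding. They also prove hardness of the \emph{secrecy} capacity with unrestricted wiretap sets and randomized relays. Undecidability results are known for multi-source network coding \cite{Li} and for Gaussian relay networks \cite{Wyd}. To our knowledge, none was known for reliable communication in the uniform adversarial model. Table~\ref{tab} summarizes the comparison.

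\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|l|}\hline
 & \textbf{Adversary} & \textbf{Network} & \textbf{Result}\\ \hline
\cite{YC} & omniscient, any links & general & capacity $\C-2z_w$\\ \hline
\cite{Zhang} & myopic, any links & parallel links & capacity \eqref{eq:old}\\ \hline
\cite{LBJZ} & myopic, any links & general, linear relays & $\C-z_w$ achievable if $\C>z_{ro}+2z_w$\\ \hline
\cite{HHLK} & omniscient, prescribed links & general & as hard as multiple unicast\\ \hline
This work & myopic and causal, any links & general, randomized relays & achievability of $\C-z_w$ undecidable ($z_w\ge2$)\\ \hline
\end{tabular}
\caption{Related work.}\label{tab}
\end{table}

Our main new idea is a way to make an unrestricted adversary restrict himself. The network contains many \emph{gates}, each able to authenticate the message. The adversary can disable a gate by reading its key or by overwriting its only outgoing link, and he can afford to read every key but one.

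Several other ingredients are borrowed. Relaying a key through a node that holds two keys appears in \cite{Jain,SR,RRT}. Pruning a list with a short secret appears in \cite{Langberg,Jaggi}, and we do so with the manipulation detection code of \cite{AMD}. Forcing a relay to correct errors by leaving it no spare capacity is the idea of \cite{HHLK}. Our encoding of entropy constraints adapts \cite{CG,CY,DZ}. The undecidable problem from which we start is that of Yashfe \cite{Yashfe}.

\section{Preliminaries}

\subsection{Channel Model}\label{sec:model}

\noindent\textbf{Notational conventions:} We write $w=z_w$ and $[N]=\{1,\dots,N\}$. A set used as a subscript denotes a tuple, as in $V_\alpha=(V_i)_{i\in\alpha}$.

\noindent\textbf{Network model:} The network is a directed acyclic multigraph with source $s$ (Alice), sink $t$ (Bob) and min-cut $\C$. Each link carries one packet in $\F_q^n$.

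\noindent\textbf{Encoder and decoder model:} Alice holds a uniformly distributed message $m$. Every node has its own finite-valued random coins, independent of $m$ and of the other nodes' coins. There are no keys shared in advance. A node's outgoing packets are arbitrary functions of its incoming packets and its coins, and in Alice's case of $m$. Bob estimates $m$ from his incoming packets. These functions, together with $q$ and $n$, form a \emph{scheme}, and they may depend on the network.

\noindent\textbf{Adversarial model:} The adversary James knows the network and the scheme, but not the outcomes of the coins. He chooses three disjoint sets of at most $z_{ro}$, $z_{wo}$ and $z_{rw}$ links. He also chooses the order in which packets are delivered, subject to the rule that a node sends only after all its inputs have arrived. On a link that he reads, he sees the packet actually sent by its tail. On a link that he writes, he substitutes a packet that may depend on his own coins and on everything he has seen so far. In particular, he reads at most $z_{ro}+w$ links and overwrites at most $w$.

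\noindent\textbf{Code properties:} The error probability of a scheme is averaged over the message and the coins, and maximized over James's strategies. A rate $r$ is \emph{achievable} if for every $\epsilon>0$ some scheme has at least $q^{n(r-\epsilon)}$ messages and error probability at most $\epsilon$. The capacity $\R^*$ is the supremum of the achievable rates.

\subsection{Almost Entropic Polymatroids}

A set function on $[N]$ is \emph{almost entropic} if it is a limit of functions $\alpha\mapsto H(V_\alpha)$, where the $V_i$ are finite random variables. Such functions are polymatroids, and they form a closed convex cone \cite{ZY}. A conditional entropy is an average of entropies, so conditioning preserves almost entropicity. Grouping variables preserves it too. We use the following result as a black box.

\begin{theorem}[Yashfe {\cite[Theorem 1]{Yashfe}}]\label{thm:yashfe}
No algorithm decides, given $N$ and an integer-valued function $h$ on the subsets of $[N]$, whether $h$ is almost entropic.
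\end{theorem}

For a polymatroid $f$, put $f(A\mid B)=f(A,B)-f(B)$, and write $A\preceq B$ if $f(A\mid B)=0$. We call $A$ and $B$ independent if $f(A\mid B)=f(A)$. The following rule will be used three times:
\begin{equation}\label{eq:cancel}
\text{if $\Gamma$ is independent of $\Sigma$,\quad $(A,B)\preceq\Sigma$\quad and\quad $A\preceq(\Gamma,B)$,\quad then\quad $A\preceq B$.}
\end{equation}
It holds because $f(A\mid B)=f(\Gamma\mid B)-f(\Gamma\mid A,B)\le f(\Gamma)-f(\Gamma\mid\Sigma)=0$.

\begin{definition}
A \emph{decoding problem} $\Pi$ consists of sources $X_1,\dots,X_g$ and finitely many coded symbols $N_e$. Each symbol has a nonempty support $I_e\subseteq[g]$ and an integer capacity $c_e\ge1$. Each source $X_d$ has a nonempty set $\cD_d$ of symbols from which it is to be decoded, and every symbol lies in some $\cD_d$.
\begin{itemize}
\item $\Pi$ is \emph{solvable} if the following holds for every $\eta>0$ and all large $k$. With sources in $\{0,1\}^k$, there are functions $N_e$ of $X_{I_e}$, taking at most $2^{(c_e+\eta)k}$ values, such that $N_{\cD_d}$ determines $X_d$ for every $d$ and every value of the sources.
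\item $\Pi$ is \emph{feasible} if there is an almost entropic $f$ on the sources and symbols such that $f(X_I)=|I|$ for all $I\subseteq[g]$, and $f(N_e)\le c_e$, $N_e\preceq X_{I_e}$ and $X_d\preceq N_{\cD_d}$ for all $e$ and $d$.
\end{itemize}
\end{definition}

\subsection{The Network}\label{sec:net}

Fix $w\ge2$ and a decoding problem $\Pi$ with $g\ge2w$, and put $\R=4g+1$. Besides $s$ and $t$, the network $\mathcal N(\Pi)$ has these nodes:
\begin{itemize}
\item a \emph{proxy} $a$, a \emph{key node} $\kappa$, and a \emph{sentinel gate} $\gamma_0$, which is omitted with its links when $w=2$;
\item for each $d\in[g]$, nodes $x_d,y_d,u_d,\tau_d$, a \emph{switch} $v_d$, and three \emph{ordinary gates} $\gamma(x_d),\gamma(y_d),\gamma(\tau_d)$;
\item for each symbol $N_e$, nodes $n_e$ and $n'_e$.
\end{itemize}
There are $L=3g$ ordinary gates. The \emph{feeder} of the gate $\gamma(p)$ is the node $p$, and the feeder of $\gamma_0$ is $a$. The links fall into three classes.

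\noindent\textbf{Thin links:}
\begin{enumerate}
\item From $s$, one link to each of $\kappa,x_d,y_d$ and two links to each $u_d$. These $\R$ links form the \emph{first layer}.
\item From $s$ to $a$, $2w$ links. From $\kappa$ to $a$, one link.
\item From $n_e$ to $n'_e$, $c_e$ links.
\item Into $v_d$, two links from $u_d$ and one \emph{gate link} from each of $\gamma(x_d),\gamma(y_d),\gamma(\tau_d)$.
\item Into $t$, three links from each $v_d$, $g+2$ \emph{direct links} from $a$, and $w-2$ \emph{sentinel links} from $\gamma_0$.
\end{enumerate}
Let $\theta$ be the number of thin links, and set
\begin{equation}\label{eq:param}
M=\theta+w(2L+1)+1,\qquad z_{ro}=(L-1)M+\theta,\qquad c=\max\{w,\max_e c_e\}.
\end{equation}

\noindent\textbf{Key bundles:} There are $M$ parallel links from $\kappa$ to each ordinary gate.

\noindent\textbf{Wide bundles:} There are $z_{ro}+3w+c$ parallel links
\begin{enumerate}
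\item from $x_i$ to $n_e$ for $i\in I_e$, and from $n'_e$ to $\tau_d$ for $e\in\cD_d$;
\item from each of $x_d,y_d,u_d,\tau_d$ to $a$;
\item from each feeder to its gate;
\item from $\kappa$ to $\gamma_0$, and from $\kappa$ to $t$.
\end{enumerate}

The network is acyclic, and every node lies on a path from $s$ to $t$. The links entering $\{\kappa,t\}$ form a cut of size $1+3g+(g+2)+(w-2)=\R+w$. There are equally many link-disjoint paths from $s$ to $t$. One passes through $\kappa$, and three pass through each $v_d$, using $u_d$ and $x_d$. The remaining $g+w$ pass through $a$, which they reach through the nodes $y_d$ or directly from $s$. Hence
\[
\C=\R+w\le\theta\le z_{ro}.
\]

\subsection{Communication Scheme}\label{sec:scheme}

Suppose that $\Pi$ is solvable, and fix a solution with parameters $\eta$ and $k$. We take $q=2$ and $n=(1+\eta)k+O(\sqrt k)$. Let $\F$ be the field with $2^{\lceil\sqrt k\rceil}$ elements. A message $m$ is a polynomial of degree less than $\R$ over $\F_{2^k}$. We also write it, padded with zeros, as $(m_1,\dots,m_\nu)\in\F^\nu$ with $\nu=O(\sqrt k)$ odd, and put
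\[
\phi_m(r)=r^{\nu+2}+\sum_{i=1}^{\nu}m_ir^i .
\]
Distinct points of $\F_{2^k}$ are assigned to the links leaving $s$, the direct links and the sentinel links.

\subsubsection{Bundles}
We use Reed--Solomon secret sharing \cite{MS}. To send $j$ packets over $b$ parallel links, the tail forms a polynomial over $\F_{2^n}$ of degree less than $b-2w$. Its top $j$ coefficients are the packets, and the others are uniformly random. Each link carries the evaluation at a different point. The head always corrects $w$ errors, and any $b-2w-j$ evaluations are uniform and independent of the packets.

We take $j=c$ on wide bundles and $j=1$ on key bundles. Every bundle is then error-free, and every wide bundle is private. A key bundle is private if James reads fewer than $M-2w$ of its links.

\subsubsection{Data}
On each outgoing link, Alice sends the value of $m$ at that link's point. The nodes $\kappa,x_d,y_d,u_d$ pass their values to $a$. Thus $a$ holds $\R+2w$ evaluations, at most $w$ of them wrong, and always recovers $m$. It sends evaluations of $m$ on the direct links and, through $\gamma_0$, on the sentinel links. The node $\kappa$ also passes its value to Bob.

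The nodes $n_e,n'_e,\tau_d$ run the solution of $\Pi$ on the values held by $x_1,\dots,x_g$, so that $\tau_d$ obtains a second copy of the value at $x_d$. Each ordinary gate forwards its feeder's value to its switch.

The switch $v_d$ relays the two values of $u_d$ on its first two links. If the values from $\gamma(x_d)$ and $\gamma(\tau_d)$ agree, it sends that value on its third link. Otherwise it sends the value from $\gamma(y_d)$. One extra bit tells Bob which of the two evaluation points applies.

\subsubsection{Keys}
For every gate $\gamma$, the feeder draws $(r_\gamma,\beta_\gamma)$ uniformly from $\F^2$ and gives it to $\gamma$ and to $a$. The key node draws $\pi_\gamma$ uniformly from $\F^2$ and gives it to $\gamma$ and to Bob. All of these travel over bundles. The \emph{tag} and the \emph{report} of $\gamma$ are
\[
\sigma_\gamma=\beta_\gamma+\phi_m(r_\gamma),\qquad \rho_\gamma=(r_\gamma,\beta_\gamma)+\pi_\gamma .
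\]
The proxy appends all tags to every direct packet. Since $g+2>2w$, Bob recovers them by majority. Each gate appends its report to its outgoing packets, and each switch copies the three reports it receives onto all three of its links.

\subsubsection{Decoder}
Bob has $\C=\R+w$ pairs, each consisting of a point and a claimed value of $m$ there. The points are distinct. A \emph{candidate} is a polynomial of degree less than $\R$ that agrees with at least $\R$ pairs, so there are at most $\binom{\C}{w}$ candidates.

A gate $\gamma$ \emph{endorses} a candidate $m'$ if some received copy $\rho'$ of its report satisfies $\sigma_\gamma=\beta'+\phi_{m'}(r')$, where $(r',\beta')=\rho'-\pi_\gamma$. Bob applies the first of the following rules that produces an output.
\begin{enumerate}
\item[(D1)] Output a candidate endorsed by $\gamma_0$.
\item[(D2)] Output a candidate endorsed by all $L$ ordinary gates.
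\item[(D3)] Discard the sentinel pairs, and output a polynomial of degree less than $\R$ that disagrees with at most one of the remaining $\R+2$ pairs.
\end{enumerate}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Fix $z_{rw},z_{wo}\ge0$ with $z_w=z_{rw}+z_{wo}\ge2$. In the model of Section~\ref{sec:model} (known topology, arbitrary randomized relays, causal adversary), no algorithm decides, given a network and an integer $z_{ro}$, whether $\R^*=\C-z_w$.
\end{theorem}

The main step is the following reduction.

\begin{theorem}\label{thm:red}
In the same model, let $z_w\ge2$, let $\Pi$ be a decoding problem with $g\ge2z_w$, and let $z_{ro}$ be as in \eqref{eq:param}. Then $\mathcal N(\Pi)$ has $\R^*\le\C-z_w$. Moreover:
\begin{enumerate}
\item[(a)] if $\Pi$ is solvable, then $\R^*=\C-z_w$;
\item[(b)] if $\R^*=\C-z_w$, then $\Pi$ is feasible.
\end{enumerate}
\end{theorem}

Taking a problem in which each source has a symbol to itself, part (a) gives the following.

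\begin{corollary}
In the same model, for every $z_{rw},z_{wo}$ with $z_w\ge2$, there are a network and a value $z_{ro}\ge\C$ with $\R^*=\C-z_w>(\C-2z_w)^+$. Hence the second case of \eqref{eq:old} does not extend to general networks with randomized relays.
\end{corollary}

\section{Analysis}

We prove Theorem~\ref{thm:red}(a) in Section~\ref{sec:ach}, and the rest of Theorem~\ref{thm:red} in Section~\ref{sec:conv}. Section~\ref{sec:und} derives Theorem~\ref{thm:main}.

\subsection{Sketch of the Proof}

At rate $\C-w$, Bob can narrow the message down to a short list. A gate whose key James has not read identifies the right entry, provided its report gets through. James cannot read the sentinel's key, so he must overwrite all $w-2$ sentinel links. He can read the keys of all ordinary gates but one, so he must also overwrite a gate link. This leaves him a single write. If the switches correct the error on the gate link, that write is not enough to confuse Bob.

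Conversely, James can use his last write to make two of the direct links useless, by symmetrization. The other links into $\{\kappa,t\}$, apart from the overwritten sentinel links, carry exactly $\R$ packets. A switch therefore has no room to pass an error on to Bob, and must correct it. The first layer forces the data at the nodes $x_d,y_d,u_d$ to be independent. So the only way to check the value from $x_d$ is to obtain a second copy through $\tau_d$, and this means solving $\Pi$.

\subsection{Detailed Proof of the Achievability}\label{sec:ach}

Fix the message and James's choice of links. By \eqref{eq:param},
\[
L(M-2w)>(L-1)M+\theta+w=z_{ro}+w .
\]
Hence some ordinary gate $\gamma^*$ has a private key bundle.

\begin{lemma}\label{lem:auth}
The probability that $\gamma_0$ or $\gamma^*$ endorses a candidate other than $m$ is at most $(w+1)\binom{\C}{w}(\nu+1)/|\F|$.
\end{lemma}

\begin{proof}
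Let $\gamma\in\{\gamma_0,\gamma^*\}$, and drop the subscript $\gamma$. The variables $r,\beta,\pi$ travel only over private bundles. What James sees on those bundles can be replaced by fresh uniform variables, and his writes on them have no effect. Everything else that he sees, and every packet on a thin link, is then a function of $(\rho,\sigma)$ and of randomness independent of $(r,\beta,\pi)$.

Because $\pi$ and $\beta$ are uniform, $(\rho,\sigma)$ is independent of $r$. The candidates are determined by packets on thin links. So are the differences $(\Delta_1,\Delta_2)=\rho'-\rho$ between the received and the true report. All of these are therefore jointly independent of $r$.

A copy $\rho'$ endorses $m'\ne m$ only if
\[
\phi_{m'}(r+\Delta_1)+\Delta_2-\phi_m(r)=0 .
\]
The left side is a polynomial in $r$ of degree at most $\nu+1$. If $\Delta_1\ne0$, its coefficient of $r^{\nu+1}$ is $(\nu+2)\Delta_1$, which is nonzero since $\nu$ is odd. If $\Delta_1=0$, it equals $\Delta_2+\sum_i(m'_i-m_i)r^i$, which is again a nonzero polynomial. So it vanishes with probability at most $(\nu+1)/|\F|$. A union bound over the candidates and the $(w-2)+3$ copies of the two reports completes the proof.
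\end{proof}

\begin{lemma}\label{lem:damage}
At most $w$ of Bob's pairs are wrong. Suppose further that James overwrites all sentinel links and at least one gate link. Then at most one of the other $\R+2$ pairs is wrong.
\end{lemma}

\begin{proof}
Give each pair a \emph{lane} of thin links, as follows.
\begin{itemize}
\item For the pair from $\kappa$, the lane is the link from $s$ to $\kappa$.
\item For a direct or sentinel pair, it is the link on which the pair arrives.
\item For each of the first two pairs from $v_d$, it is the corresponding path $s\to u_d\to v_d\to t$.
\item For the third pair from $v_d$, it consists of the links from $s$ to $x_d$ and to $y_d$, the gate links of $\gamma(x_d)$ and $\gamma(y_d)$, and the third link from $v_d$ to $t$.
\end{itemize}
The lanes are disjoint, and a pair is correct if its lane is untouched. For the third pair from $v_d$, this is because both values between which the switch chooses are then correct. The first claim follows.

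In the second situation James has two writes besides the sentinel links, and one of them is on a gate link. Suppose that two non-sentinel pairs are wrong. Then the two writes lie in two different lanes. So the gate link belongs to $\gamma(x_d)$ or $\gamma(y_d)$ for some $d$, it is the only overwritten link of its lane, and the third pair from $v_d$ is wrong.

The links from $n_e$ to $n'_e$ and the gate link of $\gamma(\tau_d)$ lie in no lane, so they are untouched. The solution of $\Pi$ works for every value of the sources, even if some $x_i$ with $i\ne d$ holds a corrupted value. Thus $\gamma(\tau_d)$ delivers the correct value of $x_d$.

If James overwrites the link of $\gamma(y_d)$, the other two gates agree on the correct value, and the switch sends it. If he overwrites the link of $\gamma(x_d)$, the switch sends either a value equal to the one from $\gamma(\tau_d)$ or the correct value of $y_d$. In each case the third pair from $v_d$ is correct, a contradiction.
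\end{proof}

Assume that the event of Lemma~\ref{lem:auth} does not occur. Then (D1) and (D2) can output only $m$. By Lemma~\ref{lem:damage}, $m$ is a candidate, and any unaltered copy of a report endorses it.

Suppose that neither rule produces an output. Since (D1) fails, James has overwritten every sentinel link, and he has at most two writes elsewhere. Each switch therefore has an untouched outgoing link. Since (D2) fails, he must have overwritten a gate link. By Lemma~\ref{lem:damage}, $m$ meets the condition in (D3). Any polynomial that meets it agrees with $m$ at $\R$ points or more, and so equals $m$.

The error probability is thus $O(\sqrt k\,2^{-\sqrt k})$, and the rate $\R k/n$ tends to $\R/(1+\eta)$. As $\eta>0$ is arbitrary, $\R=\C-w$ is achievable.

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:red} also hold if James selects his links during the transmission. For each fixed selection, a James who commits to it in advance can imitate the adaptive one for as long as the latter is consistent with it. So adaptivity multiplies the error probability by at most the number of selections, which does not depend on $k$. The attacks below use links fixed in advance.
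\end{remark}

\subsection{Converse}\label{sec:conv}

Consider any sequence of schemes for $\mathcal N(\Pi)$ whose error probabilities $\epsilon$ tend to zero. We measure entropy in packets, that is, with logarithms to base $q^n$. The \emph{clean run} is the one in which James overwrites nothing. None of the attacks below reads a link that it overwrites, so they are available for every split of $w$ into $z_{rw}+z_{wo}$.

We use the standard symmetrization argument (cf.\ \cite{Zhang}) in the following form.

\begin{lemma}\label{lem:sym}
Let $\Psi$ be conditionally independent of $(m,J_0,J_1)$ given $V$. Let $\tilde J_i$ be a fresh sample from the conditional law of $J_i$ given $V$. Suppose that a randomized decoder outputs $m$ with probability at least $1-\epsilon$ on input $(V,\Psi,\tilde J_0,J_1)$, and also on input $(V,\Psi,J_0,\tilde J_1)$. If $\epsilon\le1/4$, then
\[
H(m\mid V)\le h_b(2\epsilon)+2\epsilon H(m),
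\]
where $h_b$ is the binary entropy function.
\end{lemma}

\begin{proof}
Given $V$, draw $\Psi$ and two copies $(m^0,J_0^0,J_1^0)$ and $(m^1,J_0^1,J_1^1)$, all conditionally independent. Run the decoder on $(V,\Psi,J_0^1,J_1^0)$. Jointly with $m^0$, this input has the law of the first experiment. Jointly with $m^1$, it has the law of the second. Hence $\Pr(m^0\ne m^1)\le2\epsilon$. Now apply Fano's inequality to $H(m\mid V)=H(m^0\mid V,m^1)\le H(m^0\mid m^1)$.
\end{proof}

\subsubsection{The cut at Alice}
Let $S$ be the $\R$ packets of the first layer. Split the $2w$ packets from $s$ to $a$ into halves $J_0$ and $J_1$. James can read $S$ and resample either half. Apply Lemma~\ref{lem:sym} with $V=S$, constant $\Psi$, and the rest of the network as the decoder. It gives
\[
(1-2\epsilon)H(m)\le H(S)+h_b(2\epsilon)\le\R+o(1).
\]
This proves $\R^*\le\R$. From now on assume $\R^*=\R$, and choose the schemes so that $H(m)\to\R$. Then
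\begin{equation}\label{eq:first}
H(S)=\R-o(1).
\end{equation}

\subsubsection{The cut at Bob}
Let $G$ be the packet from $s$ to $\kappa$, and let $O_d$ be the three packets leaving $v_d$. Let $J_0$ and $J_1$ now denote the packets on two of the direct links. Let $K$ consist of $G$, $O_1,\dots,O_g$ and the other $g$ direct packets. Thus $K$ has exactly $\R$ packets.

Fix an ordinary gate $\gamma$ with switch $v_d$. Let $\Lambda$ consist of the packet from $\kappa$ to $a$ and the packets on the key bundles of all ordinary gates except $\gamma$. In a \emph{$\gamma$-attack}, James does the following.
\begin{itemize}
\item He reads those $L-1$ key bundles. He also reads every thin link except the sentinel links, the gate link of $\gamma$, and the links of $J_0$ and $J_1$.
\item He writes zeros on the sentinel links.
\item He overwrites the gate link of $\gamma$ with a random function of his observations other than $O_d$.
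\end{itemize}
This takes at most $z_{ro}$ reads and $w-1$ writes. It is causal, because the only links downstream of that gate link are those of $O_d$.

\begin{lemma}\label{lem:sink}
In every $\gamma$-attack, $H(m\mid K,\Lambda)=o(1)$.
\end{lemma}

\begin{proof}
Put $V=(K,\Lambda)$, and let $\Psi$ be the packets on the wide bundle from $\kappa$ to $t$. Let $\Xi$ consist of $m$, James's coins, and the coins of all nodes except $\kappa$.

The outputs of $\kappa$ are functions of $G$ and of its own coins, and $G$ is a function of $\Xi$. Hence $(\Lambda,\Psi)$ is conditionally independent of $\Xi$ given $G$. The outputs of $\kappa$ other than $\Lambda$ and $\Psi$ go to $\gamma$ and $\gamma_0$, whose outgoing packets are overwritten unread. So $K$, $J_0$ and $J_1$ are functions of $(\Xi,\Lambda)$. It follows that $\Psi$ is conditionally independent of $(m,J_0,J_1)$ given $V$.

James can delay the link of $J_0$ or of $J_1$ until he has seen $V$, and use his last write to resample it. Apart from these two packets, Bob's input is a function of $(V,\Psi)$. Lemma~\ref{lem:sym} now applies.
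\end{proof}

\subsubsection{Two attacks on a switch}
Let $F$ be the packet on the gate link of $\gamma$, and let $F^-$ be the other four packets entering $v_d$. Let $\Omega$ be the coins of all nodes other than $s$ and $t$. It is independent of $(m,S)$.

\begin{lemma}\label{lem:switch}
In the clean run,
\[
H(O_d\mid F^-)=o(1)\qquad\text{and}\qquad H(O_d\mid G,\Omega)=3-o(1).
\]
\end{lemma}

\begin{proof}
First let James replace $F$ by a sample from its clean conditional law given $F^-$. In this run $(F^-,O_d)$ has its clean law, and $O_d$ is conditionally independent of $(m,G,\Lambda)$ given $F^-$. Also, $\Lambda$ is conditionally independent of $m$ given $G$, so $H(m\mid G,\Lambda)\ge H(m)-1$. Since $K$ has $\R-1$ packets besides $G$, Lemma~\ref{lem:sink} gives
\[
H(K\mid m,G,\Lambda)=H(K\mid G,\Lambda)-H(m\mid G,\Lambda)+H(m\mid K,\Lambda)\le(\R-1)-(H(m)-1)+o(1)=o(1).
\]
Therefore $H(O_d\mid F^-)=H(O_d\mid F^-,m,G,\Lambda)=o(1)$. The left side depends only on the law of $(F^-,O_d)$, so the first claim follows.

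Next let $\Theta$ consist of all packets sent by Alice, $\Lambda$, $F^-$, and all of $K$ except $O_d$. Let James replace $F$ by a sample from its clean conditional law given $\Theta$. In the clean run, $F$ is conditionally independent of $m$ given $\Theta$, because $m$ affects the network only through Alice's packets. So this attack leaves the law of $(m,\Theta,F)$ unchanged, and hence also that of $(m,K,\Lambda)$.

By Lemma~\ref{lem:sink}, $H(m\mid K,\Lambda)=o(1)$ therefore holds in the clean run. As $\Lambda$ is a function of $(G,\Omega)$, we get $H(m\mid K,\Omega)=o(1)$, and so $H(K\mid\Omega)\ge\R-o(1)$. The tuple $K$ consists of $G$, $O_d$ and $\R-4$ further packets. Hence $H(O_d\mid G,\Omega)\ge3-o(1)$.
\end{proof}

\subsubsection{Extracting a solution}
Work in the clean run. Let $X_d$, $Y_d$ and $U_d$ be what Alice sends to $x_d$, $y_d$ and $u_d$. Let $N_e$ be the $c_e$ packets from $n_e$ to $n'_e$. Pass to a subsequence along which
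\[
f(\cdot)=\lim H(\,\cdot\mid G,\Omega)
\]
exists for every tuple of packets on thin links. Then $f$ is almost entropic.

By \eqref{eq:first}, the $4g$ first-layer packets other than $G$ are mutually independent under $f$, and each has rank one. The outputs of $\kappa$ have rank zero, since they are functions of $(G,\Omega)$. Reading off the topology, we have $f(N_e)\le c_e$ and $N_e\preceq X_{I_e}$. Likewise, the packets entering $v_d$ from $u_d$, $\gamma(x_d)$, $\gamma(y_d)$ and $\gamma(\tau_d)$ are determined under $f$ by $U_d$, $X_d$, $Y_d$ and $N_{\cD_d}$, respectively.

Apply the first claim of Lemma~\ref{lem:switch} to the gates $\gamma(\tau_d)$, $\gamma(y_d)$ and $\gamma(x_d)$ in turn:
\begin{equation}\label{eq:three}
O_d\preceq(U_d,X_d,Y_d),\qquad O_d\preceq(U_d,X_{[g]}),\qquad O_d\preceq(U_d,Y_d,N_{\cD_d}).
\end{equation}
Use the first two relations in \eqref{eq:cancel}, with $\Gamma=Y_d$ and $\Sigma=(U_d,X_{[g]})$. This gives $O_d\preceq(U_d,X_d)$. Both sides have rank three, by the second claim of Lemma~\ref{lem:switch}, so $X_d\preceq O_d$.

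The third relation in \eqref{eq:three} now yields $X_d\preceq(U_d,Y_d,N_{\cD_d})$. Applying \eqref{eq:cancel} with $\Gamma=(U_d,Y_d)$ and $\Sigma=X_{[g]}$, we obtain $X_d\preceq N_{\cD_d}$. Thus $\Pi$ is feasible, and Theorem~\ref{thm:red} is proved.

\subsection{Undecidability}\label{sec:und}

Theorem~\ref{thm:red} needs zero-error solvability in one direction and gives only feasibility in the other. We therefore need decoding problems for which the two notions coincide. The first step of the next proof is a variant of the construction of Chan and Grant \cite{CG}, with type classes used as in \cite{CY}. The second step is a variant of the reduction of Dougherty and Zeger \cite{DZ}.

\begin{lemma}\label{lem:entropic}
Let $h$ be an integer-valued polymatroid on $[N]$, with $N\ge1$ and $h(i)\ge1$ for all $i$, and let $g_0\ge1$. One can compute a decoding problem $\Pi$ with $g\ge g_0$ such that $\Pi$ is solvable if $h$ is almost entropic, and $h$ is almost entropic if $\Pi$ is feasible.
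\end{lemma}

\begin{proof}
\emph{Step 1.} We first allow a source to be demanded from several sets of symbols. Put $\lambda=h([N])+g_0$. Take a block $A$ of $\lambda$ sources and, for each $i\in[N]$, a block $B_i$ of $h(i)$ sources. For $i\in[N]$ and nonempty $\alpha\subseteq[N]$, take the following symbols.
\[
\begin{array}{c|cccc}
\text{symbol} & P_i & B'_i & W_\alpha & W'_\alpha\\ \hline
\text{support} & A,B_i & B_i & A & A\\
\text{capacity} & h(i) & h(i) & h(\alpha) & \lambda-h(\alpha)
\end{array}
\]
For each such $\alpha$, demand $B_\alpha$ from $(W_\alpha,P_\alpha)$, and demand $A$ from $(W'_\alpha,P_\alpha,B'_\alpha)$.

Suppose that $f$ witnesses feasibility, and let $B=B_{[N]}$. Since $f(P_\alpha)\le f(B_\alpha)$, the first demand gives
\[
f(P_\alpha\mid B)\le f(P_\alpha,B_\alpha)-f(B_\alpha)\le f(P_\alpha,W_\alpha)-f(B_\alpha)\le h(\alpha).
\]
The second demand gives
\[
\lambda=f(A\mid B)\le f(W'_\alpha)+f(P_\alpha\mid B)\le\lambda-h(\alpha)+f(P_\alpha\mid B).
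\]
So $h(\alpha)=f(P_\alpha\mid B)$ for all $\alpha$, and $h$ is almost entropic.

Conversely, let $h$ be almost entropic and let $0<\eta<1$. Choose finite random variables $V_1,\dots,V_N$ with a rational joint law such that $|H(V_\alpha)-h(\alpha)|<\eta/4$ for all $\alpha$, with entropy now in bits. Let $\ell$ be the largest multiple of the law's common denominator that is at most $k$. Let $\cT$ be the type class of this law at length $\ell$, and let $\cT_\alpha$ be its projection onto the variables in $\alpha$. For large $k$,
\[
2^{k(h(\alpha)-\eta/2)}\le|\cT_\alpha|\le2^{k(h(\alpha)+\eta/2)} .
\]
Permutations of the $\ell$ positions act transitively on $\cT$, so every element of $\cT_\alpha$ has exactly $|\cT|/|\cT_\alpha|$ preimages in $\cT$.

Since $|\cT|\le2^{k\lambda}$, we can encode $A$ injectively as a pair $(\mathbf v,j)$, where $\mathbf v\in\cT$ and $j$ takes at most $2^{k\lambda+1}/|\cT|$ values. Define the symbols as follows.
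\begin{itemize}
\item $W_\alpha=\mathbf v_\alpha$ and $B'_i=B_i$.
\item $W'_\alpha$ consists of $j$ and the index of $\mathbf v$ among the preimages of $\mathbf v_\alpha$. It takes at most $2^{k\lambda+1}/|\cT_\alpha|$ values.
\item $P_i=B_i+\mathbf v_i$, computed in a cyclic group of order $\max\{2^{kh(i)},|\cT_i|\}$ after numbering both sets of values.
\end{itemize}
The size bounds hold for large $k$. From $W_\alpha$ and $P_\alpha$ one recovers $B_\alpha$. From $P_\alpha$ and $B'_\alpha$ one recovers $\mathbf v_\alpha$, and then $W'_\alpha$ gives $A$.

\emph{Step 2.} We now reduce to one demand per source. Let $X$ be a source from Step~1, and let $E_1,\dots,E_r$ be the tuples of symbols from which it is demanded. Add new sources $Z_1,\dots,Z_r$. Add symbols $Z'_j$ with support $Z_j$, and a symbol $Q$ with support $X,Z_1,\dots,Z_r$, all of capacity one. Replace the demands for $X$ by
\[
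X\ \text{ from }\ (Q,Z'_1,\dots,Z'_r),\qquad Z_j\ \text{ from }\ \bigl(Q,(Z'_i)_{i\ne j},E_j\bigr)\quad(j\in[r]).
\]
Doing this for every source of Step~1 produces $\Pi$. A solution of the problem in Step~1 extends to $\Pi$ by setting $Z'_j=Z_j$ and $Q=X+Z_1+\dots+Z_r$.

Conversely, suppose that $f$ witnesses the feasibility of $\Pi$. Let $\Sigma$ be the tuple of all sources from Step~1, and put $\Gamma=(Q,(Z_i)_{i\ne j})$. Then $f(\Gamma)\le r$. Since $Z_j\preceq(\Gamma,E_j)$ and $E_j\preceq\Sigma$,
\[
f(\Gamma\mid\Sigma)\ge f(Z_1,\dots,Z_r\mid\Sigma)=r .
\]
So $\Gamma$ is independent of $\Sigma$. Moreover, $X\preceq(Q,Z_1,\dots,Z_r)\preceq(\Gamma,E_j)$, and \eqref{eq:cancel} gives $X\preceq E_j$. Thus $f$ satisfies all the demands of Step~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h$ be an integer-valued set function. If it is not a polymatroid, it is not almost entropic. Otherwise, delete its elements of rank zero. This does not affect almost entropicity, since such elements can be represented by constants. If no element remains, $h$ is almost entropic.

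In the remaining case, compute $\Pi$ from Lemma~\ref{lem:entropic} with $g_0=2z_w$, and then compute $\mathcal N(\Pi)$ and $z_{ro}$. By Lemma~\ref{lem:entropic} and Theorem~\ref{thm:red},
\[
h\text{ almost entropic}\ \Longrightarrow\ \Pi\text{ solvable}\ \Longrightarrow\ \R^*=\C-z_w\ \Longrightarrow\ \Pi\text{ feasible}\ \Longrightarrow\ h\text{ almost entropic}.
\]
An algorithm deciding whether $\R^*=\C-z_w$ would therefore contradict Theorem~\ref{thm:yashfe}.
\end{proof}

\end{document}
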